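# The Power of Exact Arithmetic for Hypergraph Reasoning with Looped Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Looped Transformers of constant width can execute hypergraph algorithms. The model is defined over the real numbers, where bit-counting lower bounds fail: one multiplication by the incidence matrix can copy the whole input into the hidden state. We determine how many loops this model needs. Consider hypergraphs of maximum degree $\Delta$ whose size is a sufficiently large fixed polynomial in $\Delta$, and allow polynomially many tokens. Testing the Helly property takes $\Theta(\Delta)$ loops at logarithmic precision and $\Theta(\sqrt\Delta)$ loops in exact real arithmetic. We obtain the tight bound at every intermediate precision, and the same bounds for a basic question about the degraded graph. The lower bounds are unconditional and allow arbitrary real weights and positional encodings. They follow from a general simulation of real-valued Transformers by communication protocols that exchange finitely many bits.

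## 1 Introduction

Neural algorithmic reasoning [VB21] studies networks that carry out algorithms step by step. Looped Transformers suit this purpose because they apply one block of layers repeatedly [GRS+23]. Back de Luca and Fountoulakis [BF24] gave the block attention heads that multiply by an adjacency matrix. They showed that constant width then suffices for several classical graph algorithms.

Huang, Liang, Shi, Song and Zhuang [HLS+25] brought this architecture to hypergraphs. They give constant-width constructions for *degradation*, which treats a hypergraph as a graph, and for testing the *Helly property*. They also discuss motif counting, and observe that saving width costs iterations. They give no lower bound on the number of iterations.

The usual way to prove such a bound is to count the bits that cross a cut in the input [Lou20, SHT23]. In the model of [HLS+25], there are no bits to count. After one multiplication by $(1,2,4,\dots)^\top$, every vertex token holds its entire row of the incidence matrix as a single number. Auza and Lee [AL21] describe the same obstacle for linear queries. This leads to our question:

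<p align="center"><i>How many loops does hypergraph reasoning require when arithmetic is exact,<br>and how many loops can precision save?</i></p>

**Our Contribution.** For the problems we study, unlimited precision gives exactly a quadratic speedup.

- We prove that the Helly property, and completeness of the degraded graph, require $\Omega(\sqrt\Delta)$ loops over the reals (Theorems 4.1 and 4.2). We know of no earlier polynomial depth lower bound for these architectures on Boolean inputs without a precision assumption.
- We give one two-layer looped Transformer that matches this bound. It also matches our lower bounds at finite precision, so the optimum with $p$-bit numbers is $\Theta(\sqrt\Delta+\Delta\log\Delta/p)$.
- We simulate any real-valued Transformer of this kind by an asymmetric communication protocol (Theorem 6.1). The key step replaces real coefficients, which cannot be transmitted, by the order type of a point set that they define.

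**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the main results. Section 5 describes the basic operations, and Section 6 combines them into two simulation theorems. Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Lower Bounds at Finite Precision

Communication arguments give lower bounds for message-passing networks [Lou20], one-layer Transformers [SHT23] and multi-layer decoders [CPW24]. They also give lower bounds for graph problems under matrix-vector queries [SWYZ19]. These bounds weaken as precision grows. Chakrabarti, Pitassi and Alman [CPA26] study how precision itself affects the expressivity of Transformers.

### 2.2 Lower Bounds over the Reals

Kozachinskiy [Koz24] uses VC dimension to prove lower bounds for one-layer Transformers with infinite precision. Other one-layer bounds appear in [Hsu26, RST26]. Dooley et al. [DYZ+26] bound the VC dimension of multi-layer softmax Transformers and deduce that they cannot extract very deep bits of an input number. Mulmuley's parallel lower bounds [Mul99] concern inputs made of long numbers. Our inputs are zeros and ones, and the network may have far more parameters than the input has bits.

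### 2.3 Ideas We Build On

Our counting of order types follows Goodman and Pollack [GP86]. Replacing an input by a representative of its cell is the argument of Kremer, Nisan and Ron [KNR99] for one-way communication. We combine the two so that they apply to many rounds of real-valued interaction. The hard communication problem is lopsided set disjointness [MNSW98, Pat11], and we prove the product-distribution version that we need.

Our upper bound uses bit extraction [BHLM19]. It balances packing against extraction, as Vardi, Yehudai and Shamir [VYS22] do for memorization.

## 3 Preliminaries

We fix notation in Section 3.1 and define the problems in Section 3.2. Sections 3.3 and 3.4 describe Transformers and protocols.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are in base two, and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. The ReLU function is $\phi$. The hardmax $\sigma$ replaces each row of a matrix by the uniform distribution on its largest entries.

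### 3.2 Hypergraph

A hypergraph has $n_v$ vertices and $n_e$ nonempty hyperedges. Its incidence matrix is $A\in\{0,1\}^{n_v\times n_e}$, which is the unit-weight case of [HLS+25]. The *star* of a vertex is the set of hyperedges containing it, and its *degree* is the size of its star. The *dual* hypergraph has incidence matrix $A^\top$.

Let $\mathcal H_\Delta$ be the class of hypergraphs with maximum degree at most $\Delta$ and $n_v,n_e\le\Delta^{80}$. Let $\mathcal H^*_\Delta$ be defined in the same way, with hyperedge size in place of degree. Any larger constant could replace $80$.

**Definition 3.1 (Problems).**

- **Complete:** is the degraded graph complete? This graph joins two vertices when they share a hyperedge.
- **Helly:** does every nonempty family of pairwise intersecting hyperedges have a common vertex?
- **Open:** are there two disjoint hyperedges that both meet a third? Such triples are the open motifs of [LKS20].

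### 3.3 Looped Transformers

The state is a matrix $X\in\mathbb R^{K\times d}$. Its rows are *tokens*, numbered from $0$, and $K>\max\{n_v,n_e\}$. The matrix $\widetilde A\in\mathbb R^{K\times K}$ contains $A$ in rows $[n_v]$ and columns $[n_e]$, and is zero elsewhere.

**Definition 3.2 (Layer, [BF24, HLS+25]).** A head computes
$$\Lambda\,\sigma(XW_QW_K^\top X^\top)\,XW_V,\qquad \Lambda\in\{I,\widetilde A,\widetilde A^\top\}.$$
It is an *incidence head* if it uses $\widetilde A$ or $\widetilde A^\top$. A layer adds the outputs of its heads to $X$ and then applies
$$X\mapsto X+\phi(\phi(\phi(XW^{(1)})W^{(2)})W^{(3)})W^{(4)}.$$

A looped Transformer repeats a block of layers until a designated flag entry is nonzero. It accepts if a designated output entry is then positive. The initial state holds the positional encodings. It and the weights may depend on $(n_v,n_e,\Delta)$, but not otherwise on the input.

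**Definition 3.3 (Resources).**

- The *depth* $L$ bounds the number of layers executed.
- The *size* $S\ge2$ bounds $K$, $d$ and the number of heads per layer.
- A *channel* is a nonzero column of $W_V$ in an incidence head. The integer $q\ge1$ bounds the number of channels per layer.
- The *precision* is $p$ if all state entries, and all entries multiplied by $\widetilde A$ or $\widetilde A^\top$, are integers of absolute value below $2^p$. No rounding takes place.

We call a looped Transformer *narrow* if $d$, the number of heads and the number of layers per loop are $O(1)$, and $K=\Delta^{O(1)}$.

### 3.4 Communication

Alice holds $\alpha\in\mathcal X$ and Bob holds $\beta\in\mathcal Y$, where both sets are finite. Our protocols are deterministic, message lengths are fixed in advance, and the last bit is the output. The inputs that produce a given partial transcript form a rectangle $\mathcal X'\times\mathcal Y'$.

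**Definition 3.4 (Split family).** A family of $K\times K$ matrices is *$r$-split* if
$$\widetilde A_{\alpha,\beta}=B_\beta+U_1Z_\alpha U_2^\top .$$
Here $Z_\alpha\in\{0,1\}^{r\times r}$ depends only on $\alpha$, the matrix $B_\beta$ depends only on $\beta$, and $U_1,U_2\in\{0,1\}^{K\times r}$ are fixed. We write $m=\log|\mathcal X|$ and assume $m\ge1$.

## 4 Main Results

Section 4.1 treats degradation and Section 4.2 treats the Helly property. Section 4.3 gives extensions and limitations. Below, $C$ is a sufficiently large constant.

### 4.1 Degradation

**Theorem 4.1 (Degradation, informal version of Theorem D.5).** The optimal number of loops for a narrow looped Transformer deciding **Complete** on $\mathcal H_\Delta$ is $\Theta(\sqrt\Delta)$ over the reals. At precision $p\ge C\log\Delta$, it is
$$\Theta\Big(\sqrt\Delta+\frac{\Delta\log\Delta}{p}\Big).$$

Thus the number of loops falls in proportion to the precision until $p$ reaches about $\sqrt\Delta\log\Delta$. Beyond that point, even arbitrary real numbers save only a constant factor.

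### 4.2 Helly

**Theorem 4.2 (Helly, informal version of Theorem D.5).** The same bounds hold for **Helly** on $\mathcal H_\Delta$. In particular, the optimum is $\Theta(\Delta)$ loops at precision $C\log\Delta$ and $\Theta(\sqrt\Delta)$ loops over the reals.

This reduction needs more care, because unrelated gadgets can combine into a pairwise intersecting family. We prevent that by arranging the gadgets along a graph of girth eight.

### 4.3 Further Discussion

**Wide and randomized networks.** The general lower bound is
$$qL^2\log S=\Omega(\Delta\log\Delta)$$
(Theorem D.4). It allows different weights in every layer. Ordinary heads, MLP width and padding tokens enter only through $\log S$. The bound holds on average over an explicit distribution, so it also applies to networks with random features and error probability at most $1/25$.

**Motifs and graphs.** The same tight bounds hold for **Open** on $\mathcal H_\Delta^*$. For the graph architecture of [BF24], deciding whether an $N$-node graph has diameter at most two requires $qL^2\log S=N^{\Omega(1)}$ (Corollary D.6).

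**Limitations.** Our bounds are tight in $\Delta$, but they are only a small power of the total input size. The upper bound uses padding tokens and stores a program in the positional encodings. The real-arithmetic lower bound uses hardmax and ReLU. It does not cover softmax or a rounding operation.

## 5 Key Operation Implementation

The first three operations are used in the lower bound. The last is used in the upper bound.

**Freezing.** Fix all hardmax and ReLU decisions made so far. On a split family, every state entry is then an affine function of $D=qLr$ real numbers, namely the results of the multiplications by $Z_\alpha$ and $Z_\alpha^\top$. The next decisions are signs of quadratic polynomials in these numbers (Lemma B.1).

**Announcing a Type.** The $D$ numbers depend on both players, so neither can compute them. Bob's coefficients define a point in $\mathbb R^D$ for each possible input of Alice. He tells her only which sign vectors quadratic polynomials can take on this point set. The length of this message does not depend on the size of the Transformer or of Bob's input (Lemma B.2).

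**Choosing a Representative.** Once the type is known, all of Bob's possible tests can be viewed as tests on one point set in $\mathbb R^D$. Alice can then name, with about $D\log S$ bits, an input that probably gives the same outcomes as hers (Lemma B.3).

**Table Lookup.** A two-dimensional hardmax head finds the stored key nearest to a query. Two layers therefore let every token read two registers, consult a table and take part in a multiplication by $\widetilde A$ (Lemma B.4).

## 6 Simulation

Section 6.1 simulates Transformers by protocols. Section 6.2 simulates circuits by Transformers.

### 6.1 From Transformers to Protocols

**Theorem 6.1 (Informal version of Theorem C.1).** On an $r$-split family, a real-valued Transformer can be simulated with small constant error under any product distribution. Alice sends $O(qL^2r\log(SLm))$ bits and Bob sends $\operatorname{poly}(q,L,r,m)$ bits.

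Alice's cost is quadratic in $L$ because each layer can extract new digits from every number that she contributed earlier.

### 6.2 From Circuits to Transformers

**Theorem 6.2 (Informal version of Theorem C.2).** One fixed looped Transformer, given suitable positional encodings, decides any NC property on $\mathcal H_\Delta$. For each $\lambda\in[\Delta]$, it can do so in $O(\Delta/\lambda+\lambda)$ loops at precision $O(\lambda\log\Delta)$.

Each star is determined by $\Delta$ power sums. The Transformer collects $\lambda$ of them in each multiplication. It then unpacks all the collected numbers in parallel, one power sum per loop.

## 7 Conclusion

For Helly testing, completeness of the degraded graph and open-motif detection, exact arithmetic reduces the number of loops from $\Theta(\Delta)$ to $\Theta(\sqrt\Delta)$ and no further. The proof shows that communication lower bounds can survive without a precision assumption. Two questions remain: whether the bound extends to softmax, and whether it holds for dense square incidence matrices.

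# Appendix

**Roadmap.** Appendix A states the published results that we use. Appendices B, C and D contain the proofs for Sections 5, 6 and 4, respectively.

## A Tools From Previous Work

**Lemma A.1 (Sign vectors, [War68, GJ95]).** A list of $t\ge1$ polynomials of degree at most $\delta\ge1$ in $n$ real variables takes at most $(22\delta t)^n$ sign vectors.

The published bound is $(8e\delta t/n)^n$ for $t\ge n$. For $t<n$, the trivial bound $3^t$ suffices.

**Lemma A.2 (Elementary vectors, [Roc69]).** Call a nonzero vector of a subspace of $\mathbb R^n$ *elementary* if its support is inclusion-minimal among nonzero vectors of the subspace. Every vector $w$ of the subspace is a sum of elementary vectors, each of which has the sign of $w$ wherever it is nonzero.

**Lemma A.3 (Girth eight, [Ben66]).** For every prime $g$, there is a $(g+1)$-regular bipartite graph with $(g+1)(g^2+1)$ nodes on each side and no cycle of length four or six.

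**Lemma A.4 (Triple criterion, [BD75]).** A hypergraph is Helly if and only if, for every three vertices, some vertex lies in all hyperedges that contain at least two of them.

## B Missing Proofs in Key Operation Implementation

In Sections B.1–B.3, fix an $r$-split family and a Transformer with parameters $q,L,S$. We run all $L$ layers, even after the flag is raised.

### B.1 Freezing

Divide each layer into five *stages*, each of which takes the signs of some real numbers called *tests*.

- In the first stage, the tests are all differences of two scores in the same row of the same head.
- In the next three stages, they are the arguments of the three successive ReLU applications.
- In the last stage, they are the flag and the output entry.

Each stage has at most $S^4$ tests, and we pad with zeros to get exactly $S^4$. A *history* lists signs for an initial sequence of stages. We require its recorded score comparisons to be those of some real scores. A history therefore specifies each hardmax matrix so far, and whether each ReLU acts as the identity or as zero. A full history determines the answer.

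Add zero channels so that there are exactly $J=qL$, numbered in order of execution. Let $Z^{(j)}_\alpha$ be $Z_\alpha$ if channel $j$ uses $\widetilde A$, and $Z_\alpha^\top$ otherwise. Put $D=Jr$.

For $G=(G_1,\dots,G_J)$ with $G_j\in\mathbb R^{r\times(1+(j-1)r)}$, define $u(\alpha,G)=(u_1,\dots,u_J)\in\mathbb R^D$ by
$$u_j=Z_\alpha^{(j)}\,G_j\,(1,u_1^\top,\dots,u_{j-1}^\top)^\top .\tag{1}$$
The tuple $G$ has at most $D^2$ entries. For fixed $\alpha$, each coordinate of $u(\alpha,G)$ is a polynomial in $G$ of degree at most $J\le D$.

**Lemma B.1 (Freezing).** Fix $\beta$ and a history. They determine a tuple $G$ and polynomials $\theta_1,\dots,\theta_{S^4}$ of degree at most two on $\mathbb R^D$ with these properties:

- If the run on $(\alpha,\beta)$ has this history, its next tests equal $\theta_i(u(\alpha,G))$.
- For every $u\in\mathbb R^D$, appending the signs of the $\theta_i(u)$ gives a history.

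*Proof.* Run the Transformer symbolically with the decisions in the history, treating $u_1,\dots,u_J$ as variables. We claim that every entry is affine in these variables. The initial entries are constants. Weight matrices, frozen hardmax matrices and frozen ReLUs act linearly, so they preserve the claim.

Suppose channel $j$ multiplies a column $y$ by $\widetilde A$. Then
$$\widetilde Ay=B_\beta y+U_1\,Z_\alpha U_2^\top y .$$
By induction, $U_2^\top y$ is affine in $u_1,\dots,u_{j-1}$. Let $G_j$ be its coefficient matrix, and continue the symbolic run with $B_\beta y+U_1u_j$. For $\widetilde A^\top$, use $B_\beta^\top$ and exchange $U_1$ and $U_2$. Set $G_j=0$ for channels not yet reached.

Scores are sums of products of two affine functions, and all other tests are affine. So the next tests are polynomials $\theta_i$ of degree at most two. If the history is correct for $\alpha$, substituting (1) turns the symbolic run into the true run. At any $u$, the attention tests are differences of actual real scores, which gives the second property. ∎

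### B.2 Announcing a Type

The *type* of $G$ is the set of functions
$$\mathcal F_G=\{\alpha\mapsto\operatorname{sgn}\theta(u(\alpha,G)) : \deg\theta\le2\}\subseteq\{-1,0,1\}^{\mathcal X}.$$

**Lemma B.2 (Few types).** As $G$ ranges over all real tuples, there are $2^{O(D^4m)}$ distinct types.

*Proof.* Let $D'=\binom{D+2}{2}$. Let $M(G)$ be the $|\mathcal X|\times D'$ matrix whose row $\alpha$ lists the monomials of degree at most two, evaluated at $u(\alpha,G)$. Then $\mathcal F_G$ is the set of sign vectors of the column space of $M(G)$.

We first show that the signs of all square minors of $M(G)$ determine $\mathcal F_G$. They determine the rank $\rho\ge1$ and a choice of $\rho$ independent columns. Delete the other columns.

For a list $I$ of $\rho-1$ rows, let $w_I(\alpha)$ be the determinant of the rows $I$ followed by row $\alpha$. Expanding along the last row shows that $w_I$ lies in the column space. Its sign vector is determined by the signs of the minors.

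Let $w$ be an elementary vector of the column space. The rows on which $w$ vanishes have rank at most $\rho-1$. If their rank were smaller, a second, independent vector would vanish on them. A combination of the two would then have smaller nonempty support, which is impossible. So these rows have a basis $I$ of size $\rho-1$, and $w$ is a nonzero multiple of $w_I$.

By Lemma A.2, every member of $\mathcal F_G$ is obtained by superimposing sign vectors of vectors $\pm w_I$ that never have opposite signs in a coordinate. Conversely, each such superposition is the sign vector of their sum. Hence the signs of the minors determine $\mathcal F_G$.

There are at most $(2|\mathcal X|)^{D'}$ square minors. Each is a polynomial of degree at most $2DD'$ in at most $D^2$ variables. By Lemma A.1, the logarithm of the number of types is at most
$$D^2\log\big(44DD'(2|\mathcal X|)^{D'}\big)=O(D^4m).\qquad∎$$

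### B.3 Choosing a Representative

**Lemma B.3 (Representatives).** Assume the following.

- $\mathcal F$ is a type and $0<\varepsilon<1$.
- $\mathbf f$ is a random tuple of $S^4$ functions from $\mathcal F$.

Then there is a set $\mathcal R\subseteq\mathcal X$ of size at most $(44S^4\lceil2m/\varepsilon\rceil)^D$ such that every $\alpha\in\mathcal X$ has some $\alpha'\in\mathcal R$ with $\Pr[\mathbf f(\alpha)\ne\mathbf f(\alpha')]\le\varepsilon$.

*Proof.* Call $\alpha,\alpha'$ *far* if $\Pr[\mathbf f(\alpha)\ne\mathbf f(\alpha')]>\varepsilon$. Draw $t=\lceil2m/\varepsilon\rceil$ independent copies of $\mathbf f$. A fixed far pair agrees on all of them with probability at most $e^{-2m}$. There are at most $4^m$ pairs and $4^me^{-2m}<1$, so some choice of the copies separates every far pair.

Fix one $G_0$ of type $\mathcal F$. Each of the $tS^4$ chosen functions has the form $\operatorname{sgn}\theta(u(\alpha,G_0))$ with $\deg\theta\le2$. By Lemma A.1 in $\mathbb R^D$, together they take at most $(44tS^4)^D$ sign vectors. Put one input for each attained sign vector into $\mathcal R$. Two inputs with the same sign vector are not far. ∎

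### B.4 Table Lookup

A *table* $F$ is a nonempty finite set of integer key–value pairs with distinct keys. For an integer $z$, let $F(z)$ be the value of the key nearest to $z+\frac14$. This key is unique.

**Lemma B.4 (Table machine).** There is a fixed two-layer looped Transformer with constant width, two heads per layer, attention dimension two and one channel that has the following property. Assume that:

- each token $i$ is assigned two tokens $a_i,b_i$ and two tables $F_i,F'_i$;
- the distinct tables have at most $K$ entries in total, with keys and values of at most $w$ bits;
- $T\ge1$ is an integer.

Then a suitable initial state makes it perform the update
$$x_i^{t+1}=x^t_{a_i}+F_i(x^t_{b_i})+\sum_j\widetilde A_{ij}F'_j(t),\qquad x^0=0,\tag{2}$$
once per loop and halt after $T$ loops. Its precision is $O(w+\log(KT))$.

*Proof.* Put $R=T(K+1)2^w$. In (2), all keys and all table arguments have absolute value at most $R$. Shift the keys of the $j$-th table by $10Rj$ and merge all tables into one table $\Phi$. Then $F_i(z)=\Phi(o_i+z)$ and $F'_i(z)=\Phi(o'_i+z)$ for suitable offsets and all $|z|\le R$.

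Token $i$ stores the constants $1,i,i^2,a_i,b_i,o_i,o'_i,T$. It also stores one entry of $\Phi$, as a key $\kappa_i$, its square and its value. Surplus tokens repeat an entry. The remaining columns hold $x_i$, the clock $t$, the flag and two scratch values, all initially zero.

The query $(4z+1,-2)$ and the key $(\kappa,\kappa^2)$ have inner product
$$2(z+\tfrac14)^2-2(\kappa-z-\tfrac14)^2 .$$
So hardmax selects the key nearest to $z+\frac14$. Averaging over repeated entries does not change the returned value.

The first layer uses the keys $(i,i^2)$ to copy $x_{a_i}$ and $x_{b_i}$ into the two scratch columns. Its MLP is zero. In the second layer, an ordinary head looks up $\Phi(o_i+x_{b_i})$. An incidence head looks up $\Phi(o'_i+t)$ and multiplies the resulting column by $\widetilde A$. Both add their outputs to the first scratch column.

The MLP then replaces $x_i$ by that column, clears the scratch columns, adds $\phi(t+2-T)$ to the flag and increments $t$. The linear updates use $z=\phi(z)-\phi(-z)$. The flag first becomes nonzero in loop $T$. All stored numbers are integers of absolute value $(RK)^{O(1)}$. ∎

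## C Missing Proofs in Simulation

### C.1 From Transformers to Protocols

**Theorem C.1 (Formal version of Theorem 6.1).** Assume the following.

- A Transformer has parameters $q,L,S$. Its initial state and weights are arbitrary reals, and the weights may differ between layers.
- Its input ranges over an $r$-split family. A run that has not halted after $L$ layers counts as rejecting.
- $\nu$ is a distribution on $\mathcal Y$, and $0<\eta<1$.

Then there is a protocol in which Alice sends $O(qL^2r\log(SLm/\eta))$ bits and Bob sends $O(q^4L^5r^4m)$ bits. For every $\alpha$, it outputs the Transformer's answer with probability at least $1-\eta$ over $\beta\sim\nu$.

*Proof.* Put $\varepsilon=\eta/(5L)$. Bob privately maintains a history, initially empty. In each of the $5L$ stages, the players proceed as follows.

1. Bob applies Lemma B.1 to $\beta$ and his history. He obtains $G$ and the tuple of functions $\mathbf f=(\operatorname{sgn}\theta_i(u(\cdot,G)))_i$. He sends the index of the type $\mathcal F_G$.
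2. The tuple $\mathbf f$ is a function of $\beta$ and the transcript. Both players compute its distribution when $\beta\sim\nu$ is conditioned on Bob's side of the current rectangle. Every tuple in the support consists of functions from the announced type. So they can agree on a set $\mathcal R$ from Lemma B.3.
3. Alice sends the index of a representative $\alpha'\in\mathcal R$ of her input.
4. Bob appends $\mathbf f(\alpha')$ to his history. Lemma B.1 ensures that the result is a history.

If Bob's side has $\nu$-measure zero, the messages can be arbitrary. At the end, Bob announces the answer determined by his history.

Fix $\alpha$ and draw $\beta\sim\nu$. By the rectangle property, the conditional distribution of $\beta$ given the transcript is the one used in step 2. Hence, in each stage, $\mathbf f(\alpha')\ne\mathbf f(\alpha)$ with probability at most $\varepsilon$. With probability at least $1-\eta$, this happens in no stage. In that case, induction using Lemma B.1 shows that Bob's history is the true history.

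In each stage, Bob sends $O(D^4m)$ bits by Lemma B.2, and Alice sends $O(D\log(SLm/\eta))$ bits by Lemma B.3. Multiplying by $5L$ and substituting $D=qLr$ gives the bounds. ∎

### C.2 From Circuits to Transformers

**Theorem C.2 (Formal version of Theorem 6.2).** Let $N=\max\{n_v,n_e,\Delta,2\}$ and $\lambda\in[\Delta]$. Suppose a property is computed from $A$ by a Boolean circuit of fan-in two, size $N^{O(1)}$ and depth $\log^{O(1)}N$.

Then the Transformer of Lemma B.4 decides it on all hypergraphs of these dimensions and maximum degree at most $\Delta$. It uses $N^{O(1)}$ tokens, precision $O(\lambda\log N)$ and
$$O(\Delta/\lambda+\lambda)+\log^{O(1)}N$$
loops.

*Proof.* We program (2). Token $0$ reads itself and uses zero tables, so its register is always zero.

Tokens beyond $n_v$ receive nothing from $\widetilde A$, and we use them as gates. Each gate is consulted at one prescribed time. It can compute $y+F(y')$ from any two values available one step earlier. In particular, one gate can delay a value by a step, and two gates can compute a NAND. So a circuit of such gates can be evaluated in time equal to its depth, with polynomially many additional tokens for delays.

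*Packing.* Choose a prime $P$ with $N<P\le2N$, and put $Q=4\Delta P$. Identify the hyperedges with $1,\dots,n_e$. For a vertex $v$, define the integers
$$\pi_j(v)=\sum_{e\ni v}(e^j\bmod P)<Q/4 .$$
For $0\le t<\lceil\Delta/\lambda\rceil$, set
$$F'_e(t)=\sum_{j=0}^{\lambda-1}(e^{t\lambda+j+1}\bmod P)\,Q^j .$$
Give every vertex token $a_v=b_v=0$ and $F_v=0$. Then
$$x_v^{t+1}=\sum_{j=0}^{\lambda-1}\pi_{t\lambda+j+1}(v)\,Q^j .$$

*Unpacking.* Attach a separate chain of gates to each of these values. Suppose the current value in a chain is $z=\sum_{i\le j}y_iQ^i$ with $0\le y_i<Q/4$. Then
$$0<z+\tfrac14-y_jQ^j<Q^j/2 .$$
So a table with keys $\{yQ^j:0\le y<Q/4\}$ selects the key $y_jQ^j$. One gate subtracts this key from $z$. Other gates, whose tables have the same keys, return the bits of $y_j$.

All chains run in parallel. After $O(\Delta/\lambda+\lambda)$ loops, the bits of $\pi_1(v),\dots,\pi_\Delta(v)$ are available for every $v$.

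*Decoding.* In $\mathbb F_P[z]/(z^{\Delta+1})$,
$$\prod_{e\ni v}(1-ez)=\sum_{i=0}^{\Delta}\frac1{i!}\Big(-\sum_{j=1}^{\Delta}\frac{\pi_j(v)}{j}z^j\Big)^i .$$
This is the formal identity $f=\exp(\log f)$, reduced modulo $P$. The reduction is valid because $P>\Delta$.

The left side has degree at most $\Delta$, so the identity recovers it exactly. We have $A_{v,e}=1$ precisely when it vanishes at $e^{-1}$. Balanced trees of additions and truncated polynomial multiplications compute all these bits in size $N^{O(1)}$ and depth $\log^{O(1)}N$. Finally, apply the circuit for the property.

There are $N^{O(1)}$ gates and table entries. All keys and values have $O(\lambda\log N)$ bits, so Lemma B.4 gives the stated precision. ∎

## D Missing Proofs in Main Results

### D.1 A Lopsided Communication Problem

There are $k$ positions and an alphabet $\Sigma$. Alice holds a word $\alpha\in\Sigma^k$. Bob holds a set $\beta\subseteq[k]\times\Sigma$ of forbidden pairs. Let $\mathrm{Avoid}(\alpha,\beta)=1$ if no pair $(\ell,\alpha_\ell)$ lies in $\beta$, and $0$ otherwise.

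In the *hard distribution*, $\alpha$ is uniform. Independently, each pair belongs to $\beta$ with probability $1/k$.

**Lemma D.1.** Let $k\ge7$ and $|\Sigma|=s^2$ for an integer $s\ge256$. Suppose Alice sends $a\le\frac1{16}k\log|\Sigma|$ bits and Bob sends $b\le s/20$ bits. Then the protocol errs on $\mathrm{Avoid}$ with probability greater than $1/10$ under the hard distribution.

*Proof.* Call a rectangle $\mathcal X'\times\mathcal Y'$ *large* if $|\mathcal X'|\ge|\Sigma|^{7k/8}$ and $\Pr[\beta\in\mathcal Y']\ge2^{-s/10}$.

*Large rectangles contain many zeros.* Let $\rho(\beta)$ be the fraction of $\alpha\in\mathcal X'$ with $\mathrm{Avoid}(\alpha,\beta)=1$. Draw $\alpha^1,\dots,\alpha^s$ independently and uniformly from $\mathcal X'$. Let $n_t$ be the number of positions at which $\alpha^t$ differs from every earlier sample. The samples contain $\sum_tn_t$ distinct pairs, so
$$\mathbb E[\rho(\beta)^s]=\mathbb E\prod_{t=1}^s(1-1/k)^{n_t}.$$

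Given the earlier samples, at most $2^ks^{k/2}|\Sigma|^{k/2}=2^k|\Sigma|^{3k/4}$ words give $n_t\le k/2$. Their share of $\mathcal X'$ is at most $(2|\Sigma|^{-1/8})^k\le1/128$. Each factor therefore has conditional expectation at most $e^{-1/2}+1/128<0.62$, and $\mathbb E[\rho^s]\le0.62^s$. By Jensen's inequality,
$$\mathbb E[\rho\mid\mathcal Y']\le\big(0.62^s\,2^{s/10}\big)^{1/s}<2/3 .$$
So in a large rectangle, the zeros have at least half the probability of the ones.

*Most inputs reach large rectangles.* For fixed $\beta$, at most $2^a$ transcripts occur, and their Alice sides partition $\Sigma^k$. Thus Alice's side has density below $2^{-a}/100$ with probability at most $1/100$. Likewise, Bob's side has measure below $2^{-b}/100$ with probability at most $1/100$. Our assumptions give $a+7\le\frac18k\log|\Sigma|$ and $b+7\le s/10$. Hence the final rectangle is large with probability at least $0.98$.

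Let $e_0$ and $e_1$ be the probabilities of a false acceptance and a false rejection. Since $\Pr[\mathrm{Avoid}=1]=(1-1/k)^k\ge1/4$, the ones in large accepting rectangles have probability at least $0.23-e_1$. Therefore $e_0\ge(0.23-e_1)/2$, and $e_0+e_1\ge0.115$. ∎

For the rest of the appendix, $\Delta$ is sufficiently large and
$$c=72,\qquad h=\lfloor\Delta/(7c)\rfloor,\qquad\Sigma=[h]^c,\qquad s=h^{36}.$$
We specify a hypergraph by naming its hyperedges and listing the stars of its vertices.

### D.2 Degradation

**Lemma D.2.** There is an $r$-split family in $\mathcal H_\Delta$, with fixed dimensions, $r=ch^2$ and $k=h^3$, such that:

- the degraded graph is complete exactly when $\mathrm{Avoid}(\alpha,\beta)=1$;
- the dual contains an open motif exactly when $\mathrm{Avoid}(\alpha,\beta)=0$.

*Proof.* The positions are the pairs $(i,j)\in[h]^2\times[h]$. The hyperedges are:

- two special hyperedges $e_A,e_B$;
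- selectors $(0,t,y)$ for $t\in[2]$ and $y\in[h]$;
- data hyperedges $(j,t,y)\in[h]\times[c]\times[h]$.

For each $i\in[h]^2$, a vertex $a_i$ has star
$$\{e_A\}\cup\{(0,t,i_t):t\in[2]\}\cup\{(j,t,(\alpha_{i,j})_t):j\in[h],\,t\in[c]\}.$$
For each $\gamma=(i,j,x)$ with $x\in\Sigma$, a vertex $b_\gamma$ has star
$$\{e_B\}\cup\{(0,t,y):t\in[2],\,y\ne i_t\}\cup\{(j,t,y):t\in[c],\,y\ne x_t\}.$$
If $\gamma\notin\beta$, we add $e_A$ to the star of $b_\gamma$.

The degree and size bounds of $\mathcal H_\Delta$ hold. Only an $h^2\times ch^2$ block depends on $\alpha$, and this block does not depend on $\beta$. So the family is $r$-split.

Any two $a$-vertices share $e_A$, and any two $b$-vertices share $e_B$. The stars of $a_{i'}$ and $b_{(i,j,x)}$ are disjoint exactly when $(i,j,x)\in\beta$, $i'=i$ and $\alpha_{i,j}=x$. This proves the first claim.

If two such stars are disjoint, both meet the star of any $b_{(i'',j,x)}$ with $i''\ne i$. This gives an open motif in the dual. If no two stars are disjoint, the dual has no open motif. ∎

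### D.3 Helly

**Lemma D.3.** There is an $r$-split family of hypergraphs, with fixed dimensions, $r=O(h^6)$ and $k=rh$, such that:

- a member is Helly exactly when $\mathrm{Avoid}(\alpha,\beta)=1$;
- under the hard distribution, a member lies in $\mathcal H_\Delta$ with probability at least $49/50$.

*Proof.* **Construction.** Choose a prime $g\in[ch^2,2ch^2]$. Take the graph of Lemma A.3, with sides $\mathcal I$ and $\mathcal Z$ of size $r\le32c^3h^6$. Delete edges until every $z\in\mathcal Z$ has degree $ch^2$, and call the result $\Gamma$. Label the neighbors of $z$ bijectively as $\iota(z;j,t,y)$ for $(j,t,y)\in[h]\times[c]\times[h]$.

The positions are the pairs $(z,j)\in\mathcal Z\times[h]$. For $i\in\mathcal I$, Alice's word defines
$$R_i=\{z:\ i=\iota(z;j,t,(\alpha_{z,j})_t)\text{ for some }j,t\}.$$
This is a set of neighbors of $i$ in $\Gamma$. For $\gamma=(z,j,x)$ with $x\in\Sigma$, put
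$$I_\gamma=\{\iota(z;j,t,y):t\in[c],\ y\ne x_t\}.$$
This is a nonempty set of neighbors of $z$, and
$$z\in\bigcup_{i\in I_\gamma}R_i\iff\alpha_{z,j}\ne x.\tag{3}$$

The hyperedges are the elements of $\mathcal Z$, together with two hyperedges $e_\gamma,e'_\gamma$ for each $\gamma$. For each $\gamma=(z,j,x)$, create:

1. a vertex with star $R_i\cup\{e_\gamma,e'_\gamma\}$ for every $i\in I_\gamma$;
2. a vertex with star $\{z,e_\gamma\}$;
3. a vertex with star $\{z,e'_\gamma\}$ if $\gamma\in\beta$, and with star $\{z,e_\gamma,e'_\gamma\}$ otherwise.

Let row $i$ of $Z_\alpha$ be the indicator of $R_i$. The matrix $U_1$ copies these rows to the vertices of kind 1, and $U_2$ places them in the columns $\mathcal Z$. All other incidences are fixed or depend only on $\beta$. So the family is $r$-split.

**Size and degree.** There are $rh^{73}$ triples $\gamma$, each with at most $ch$ vertices. Hence $n_v,n_e\le32c^4h^{80}\le\Delta^{80}$.

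The size of $R_i$ is a sum of at most $3ch^2$ independent indicators of mean $1/h$. By the Chernoff bound, it exceeds $6ch$ with probability at most $e^{-ch}$. So all degrees are at most $6ch+2\le\Delta$, except with probability $re^{-ch}\le1/50$.

**The Helly property.** A family has a common vertex exactly when it is contained in a star. Let $\mathcal E$ be a nonempty pairwise intersecting family, and put $\mathcal E_0=\mathcal E\cap\mathcal Z$.

Two distinct members of $\mathcal Z$ can meet only in a vertex of kind 1, so they lie in a common set $R_i$. The index $i$ is unique because $\Gamma$ has no 4-cycle. For three members of $\mathcal E_0$, the three indices cannot all differ, because $\Gamma$ has no 6-cycle. If two indices agree, uniqueness forces all three to agree.

Consequently, if $|\mathcal E_0|\ge2$, then $\mathcal E_0\subseteq R_{i_0}$ for a single $i_0$, and $\mathcal E_0$ lies in a star of kind 1. A single member of $\mathcal Z$ lies in a star of kind 2. This settles the case $\mathcal E=\mathcal E_0$.

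Now suppose $\mathcal E$ contains $e_\gamma$ or $e'_\gamma$, where $\gamma=(z,j,x)$. Then
$$\mathcal E\subseteq\mathcal E_0\cup\{e_\gamma,e'_\gamma\},\qquad\mathcal E_0\subseteq\{z\}\cup\bigcup_{i\in I_\gamma}R_i .$$
There are three cases.

- Suppose $|\mathcal E_0|\ge2$. Two distinct members of $\mathcal E_0$ are joined in $\Gamma$ by a walk through $z$ of length at most four, whose $\mathcal I$-nodes lie in $I_\gamma$. This walk contains a path between them. If $i_0\notin I_\gamma$, adding $i_0$ closes a cycle of length four or six. Hence $i_0\in I_\gamma$, and $\mathcal E$ lies in the star $R_{i_0}\cup\{e_\gamma,e'_\gamma\}$.
- Suppose $\mathcal E_0$ is empty, or is a single member of some $R_i$ with $i\in I_\gamma$. Then $\mathcal E$ again lies in a star of kind 1.
- Otherwise $\mathcal E_0=\{z\}$, and $\alpha_{z,j}=x$ by (3). If $\gamma\notin\beta$, then $\mathcal E$ lies in the star of kind 3.

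So the hypergraph is Helly when $\mathrm{Avoid}=1$.

Conversely, suppose $\gamma=(z,j,x)\in\beta$ and $\alpha_{z,j}=x$. The hyperedges $z,e_\gamma,e'_\gamma$ intersect pairwise, and by (3) no star contains all three. So the hypergraph is not Helly. ∎

### D.4 The Tight Bounds

**Theorem D.4 (Lower bound).** Suppose a Transformer with parameters $q,L,S$ decides **Complete** or **Helly** on $\mathcal H_\Delta$, or **Open** on $\mathcal H_\Delta^*$. Its initial state and weights may be arbitrary reals, and the weights may differ between layers. Then
$$qL^2\log S=\Omega(\Delta\log\Delta).$$
If its precision is $p$, then also
$$qL(p+\log S)=\Omega(\Delta\log\Delta).$$
Both bounds remain true if it may err on inputs of total probability $1/25$ under the hard distribution.

*Proof.* Use the family of Lemma D.2, its dual, or the family of Lemma D.3, as appropriate. For **Open**, negate the answer. In every case,
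$$r=O(h^6),\qquad m=kc\log h,\qquad rh\log h\le m=O(h^7\log h),\qquad S\ge K\ge h .$$
The Transformer computes $\mathrm{Avoid}$ with error at most $1/25+1/50$.

Suppose $qL^2\log S\le\delta h\log h$ for a small constant $\delta\le1$. Then $qL^2\le h$ and $\log(SLm)=O(\log S)$. Apply Theorem C.1 with $\eta=1/25$. Alice sends
$$O(qL^2r\log S)=O(\delta\,rh\log h)\le m/16$$
bits, provided $\delta$ is small enough. Since $q^4L^5\le(qL^2)^4\le h^4$, Bob sends
$$O(h^4\cdot h^{24}\cdot h^7\log h)\le h^{36}/20=s/20$$
bits. The protocol computes $\mathrm{Avoid}$ with error at most $1/25+1/50+1/25=1/10$. This contradicts Lemma D.1. Since $h=\Theta(\Delta)$, the first bound follows.

For the second bound, Bob runs the Transformer himself. For each channel with input column $y$, he sends $U_2^\top y$ or $U_1^\top y$. Alice returns its product with $Z_\alpha$ or $Z_\alpha^\top$. On an input outside the class, Bob may reject if the precision bound fails.

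Each player sends $O(qLr(p+\log S))$ bits. If $qL(p+\log S)\le\delta h\log h$ for a small enough $\delta$, this again contradicts Lemma D.1. ∎

**Theorem D.5 (Formal version of Theorems 4.1 and 4.2).** Consider **Complete** or **Helly** on $\mathcal H_\Delta$, or **Open** on $\mathcal H^*_\Delta$. There is a constant $C$ such that, for every $p\ge C\log\Delta$, a narrow looped Transformer of precision $p$ solves the problem in
$$O\big(\sqrt\Delta+\Delta\log\Delta/p\big)$$
loops. Every narrow looped Transformer of precision $p$ that solves it needs this many loops, up to a constant factor. With unrestricted real arithmetic, the optimum is $\Theta(\sqrt\Delta)$.

*Proof.* A narrow Transformer has $q=O(1)$ and $\log S=O(\log\Delta)$, and its depth is proportional to its number of loops. So Theorem D.4 gives both terms of the lower bound.

Each of the three properties is expressed by a fixed number of quantifiers over vertices and hyperedges. For **Helly**, this follows from Lemma A.4. Each therefore has circuits of polynomial size and logarithmic depth. Apply Theorem C.2 with
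$$\lambda=\min\{\lceil\sqrt\Delta\rceil,\ \lfloor p/(C\log\Delta)\rfloor\},$$
or with $\lambda=\lceil\sqrt\Delta\rceil$ when the precision is unrestricted. For **Open**, use the same construction with $\widetilde A^\top$ in place of $\widetilde A$. ∎

**Corollary D.6 (Graphs).** Let $\widetilde A$ be the padded adjacency matrix of a graph, as in [BF24]. A real-valued Transformer that decides whether graphs with at most $N$ nodes have diameter at most two satisfies $qL^2\log S=N^{\Omega(1)}$.

*Proof.* Take a hypergraph from Lemma D.2 with $\Delta=\lfloor(N/2)^{1/80}\rfloor$. Form its bipartite incidence graph, and join every two hyperedge nodes. This graph has at most $N$ nodes. All stars are nonempty, so its diameter is at most two exactly when every two vertices share a hyperedge.

The adjacency matrices form a $2r$-split family, in which Alice's matrix is
$$\begin{pmatrix}0&Z_\alpha\\Z_\alpha^\top&0\end{pmatrix}.$$
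Theorem C.1 holds for every split family. The proof of Theorem D.4 therefore gives $qL^2\log S=\Omega(\Delta\log\Delta)=N^{\Omega(1)}$. ∎
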